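# Differentially Private Aggregation with Polynomials of Gaussian Shares: Degree versus Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Rastogi and Nath generate Laplace noise without a trusted server by summing Gaussian shares under encryption and squaring the sums. We ask what further multiplications would buy. For every r ≥ 2, we determine up to absolute constants the worst-case error of additive noise that is a degree-r polynomial in Gaussian variables and gives pure ε-differential privacy, for ε ≤ 1.

Consider n counting queries over users with N ≥ 2n possible profiles. For 2 ≤ r ≤ 1 + ln(N/n), the optimal mean squared error per query is

$$\Theta\Big(\frac{n}{\epsilon^2}\min\big\{n,\ r\,(N/n)^{1/(r-1)}\big\}\Big).$$

Higher degrees give the trusted-server rate. The upper bound is an explicit algorithm that stays private however a minority of users fix their shares. The lower bound holds for random queries and allows any number of Gaussian variables.

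For symmetric convex sets of profiles and 2 ≤ r ≤ n, the worst ratio between degree-r noise and the best additive noise is n/r, up to logarithmic factors. All results treat the encrypted computation as exact arithmetic over the reals.

## 1 Introduction

Suppose that many users hold time series, and an untrusted aggregator wants n aggregate-sum queries answered. The noise that protects the answers must then be produced by the users together. The DLPA protocol of Rastogi and Nath [17] does this in two steps. Gaussian shares are added under encryption, giving Gaussians that no single party knows. One round of encrypted squaring then produces the Laplace variable

$$Y_1^2+Y_2^2-Y_3^2-Y_4^2 .$$

Some multiplication is unavoidable here, because Gaussian noise never gives pure differential privacy. But Laplace noise can be far less accurate than the correlated noise available to a trusted server [9]. This raises two questions.

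- **One round.** Would a better quadratic form, perhaps in many more Gaussians, recover the lost accuracy?
- **More rounds.** If not, how quickly does the error fall as more multiplications are allowed?

Since R rounds of squaring evaluate polynomials of degree 2^R, both are questions about degree. Let N ≥ 2n be the number of answer vectors, or *profiles*, that one user might contribute. For r ≥ 2, put

$$L=N/n,\qquad d=\min\{r,\lceil\ln L\rceil+1\},\qquad \tau=\min\{n,\ d\,L^{1/(d-1)}\}.\tag{1}$$

For counting queries and ε ≤ 1, we show that the worst-case error at degree r is Θ(nτ/ε²).

| Degree | General N | N = n² | Attained by |
|---|---|---|---|
| 2 | min{n², N} | n² | Laplace noise [4, 17] |
| 3 | min{n², √(nN)} | n^{3/2} | this paper |
| constant r ≥ 3 | n·min{n, L^{1/(r−1)}} | n^{1+1/(r−1)} | this paper |
| r ≥ 1 + ln L | n·min{n, ln L} | n ln n | this paper; with a trusted server, [9] |

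*Table 1: Optimal mean squared error per counting query, times ε², up to constant factors.*

Our contributions are the following.

► We give the Power Perturbation Algorithm (PPA). Combined with Laplace noise, it answers any n queries with N profiles and L₂ sensitivity Δ with error O(Δ²τ/ε²). Privacy holds for every value of the dishonest users' shares.

► We prove a matching lower bound for random counting queries, at every degree. In particular, on such queries no quadratic noise beats the better of two Laplace mechanisms by more than a constant. For N = n², each increase in a constant degree gains a polynomial factor.

► For every symmetric convex body of profiles and 2 ≤ r ≤ n, we give degree-r noise within a factor O((n/r) log² n) of the best additive noise. We show that a factor Ω(n/(r log(en/r))) can be necessary. Thus, up to logarithmic factors, each round of squaring halves the worst-case gap to a trusted server.

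To our knowledge, the dependence of error on degree has not been studied before. The lower bounds concern Gaussian shares and pure privacy. They do not restrict protocols that use other share distributions.

## 2 Preliminaries

### 2.1 Problem Setup and System Model

Each user's data determines a vector in a public set V ⊂ ℝⁿ of profiles. The answer Q(I) on a database I is the sum of these vectors. For counting queries, V ⊂ {0,1}ⁿ. We write |·| for the Euclidean norm, so the L₂ sensitivity is Δ = max_{v∈V} |v|. The letters c and C denote positive absolute constants, and γ denotes standard Gaussian measure.

**Distributed Computation.** A *generator* of degree r is a polynomial map P: ℝ^m → ℝⁿ of degree at most r. It may depend on V and ε, and m is any finite number.

Each of the U users supplies an independent share drawn from N(0, (2/U) Id_m). The protocol evaluates P on the sum of the shares, adds the result to Q(I), and reveals nothing else. We take this cryptographic layer to be ideal. Since 4xy = (x+y)² − (x−y)², linear operations and ⌈log₂ r⌉ rounds of parallel squaring suffice to evaluate P.

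**Attack Model.** At least U/2 users are honest. The others choose their shares arbitrarily, but independently of the honest shares, and may disclose them to the aggregator. The total is therefore Y + a, where Y is a standard Gaussian vector and a is independent of Y. When everyone is honest, the total is distributed as √2·Y.

### 2.2 Privacy Definition and Background

Two databases are neighbors if one is obtained from the other by adding one user's data. For additive noise, ε-differential privacy [4] takes the following form.

**Definition 2.1 (Privacy).** *A random vector Z is ε-private for V if*

$$\Pr(Z\in B+v)\le e^{\epsilon}\Pr(Z\in B)\tag{2}$$

*for every Borel set B and every v ∈ V ∪ (−V). A generator P is ε-private if P(√2·Y) is ε-private. It is robustly ε-private if P(Y + a) is ε-private for every fixed a ∈ ℝ^m.*

Inequality (2) survives taking mixtures and adding independent noise. So a robustly private generator is private, and it protects users under our attack model.

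**Definition 2.2 (Utility).** *The error of a generator is mse(P) = E|P(√2·Y)|²/n, the mean squared error per query when all users follow the protocol.*

## 3 Sketch of Our Solution

**1) Power Perturbation.** A Gaussian of standard deviation √t hides a unit shift unless it is itself larger than about t, which has probability e^{−Θ(t)}. Only this rare event needs repair. A degree-d polynomial can reach size t with probability e^{−O(t)} while having variance only t²(Cd/t)^d. We add one such polynomial along each of the N profiles to a single shared Gaussian vector. Balancing the variances gives t ≈ dL^{1/(d−1)}.

The polynomial must be chosen with care, since the adversary can shift its arguments. We use a difference of two powers, so that the noise can be moved in either direction by *increasing* one of them.

**2) Lower Bound.** Privacy forces the noise to be correlated with each profile with probability at least e^{−t}. We show that a constant fraction of these N rare events can be witnessed inside one subspace of dimension O(t), however large m is. On that subspace, P is a combination of few monomials. So few monomials cannot fit N random profiles unless the noise is large.

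## 4 Power Perturbation Algorithm

### 4.1 Differences of Powers

For even d ≥ 2, define

$$p_d(x,x')=|x|^d-|x'|^d,\qquad x,x'\in\mathbb R^d .$$

For odd d ≥ 3, define p_d(y,x,x′) = y·p_{d−1}(x,x′), where y ∈ ℝ. Each p_d is a homogeneous polynomial of degree d, and p₂ is the polynomial of [17].

For standard Gaussian Y, the variable p_d(Y) has mean zero and

$$\mathbb E\,p_d(Y)^2\le 2(2d)^d .$$

For even d, this follows from E|X|^{2d} = d(d+2)⋯(3d−2) ≤ (2d)^d, where X is standard Gaussian in ℝ^d. For odd d, the second moment equals that of p_{d−1}.

**Lemma 4.1.** *For even d and every shift a, the variable p_d(Y + a) has a positive density f satisfying*

$$f(x')\ge e^{-|x-x'|^{2/d}/2}f(x)\qquad\text{for all }x,x'\in\mathbb R .$$

**Proof.** Let X be standard Gaussian in ℝ^d and let b ∈ ℝ^d. Use polar coordinates and substitute s = ρ^d for the radius ρ. The density of |X + b|^d on s > 0 is then

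$$g(s)=c_{d,b}\,e^{-s^{2/d}/2}\ \mathbb E_\theta\cosh\big(s^{1/d}\langle b,\theta\rangle\big),$$

where θ is uniform on the unit sphere. The last factor is nondecreasing in s, and s^{2/d} is subadditive. Hence g(s+h) ≥ e^{−h^{2/d}/2} g(s) for all h ≥ 0 and all real s.

The density of a difference of two independent variables of this kind is

$$f(x)=\int g_1(x+s)g_2(s)\,ds=\int g_1(s)g_2(s-x)\,ds .$$

Use the first formula if x′ ≥ x and the second if x′ ≤ x. ∎

**Example 4.1.** Let LPA_Δ be the generator with independent coordinates (√n·Δ/2ε)·p₂(Y_i). This is Laplace noise. By Lemma 4.1, for any shifts, translating it by v changes probabilities by a factor of at most

$$e^{\epsilon\|v\|_1/(\sqrt n\Delta)}\le e^{\epsilon|v|/\Delta}.$$

So it is robustly ε-private for the ball of radius Δ. With all users honest, its second moment matrix is (8nΔ²/ε²) Id.

The next lemma gives a coarser bound that holds in both parities.

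**Lemma 4.2.** *Let d ≥ 2 and t ≥ 1, and let W = t^{−d/2} p_d(Y + a) for any shift a. For every closed interval J of length 2 and every |h| ≤ 1,*

$$\Pr(W\in J)\le e^{12t}\Pr(W\in J+h).$$

For even d this follows from Lemma 4.1, even with e^{t/2} in place of e^{12t}. The odd case is proved in Appendix A. A small Gaussian now turns this coarse bound into a pointwise one.

**Lemma 4.3.** *Let W be as in Lemma 4.2, and let g be an independent standard Gaussian. The density F of W + g/√t satisfies |(ln F)′| ≤ 27t.*

**Proof.** Fix z and put μ = Pr(|W − z| ≤ 1), which is positive. Differentiating the Gaussian kernel gives

$$|(\ln F)'(z)|\le t\cdot\frac{\mathbb E\big[|W-z|\,e^{-t(W-z)^2/2}\big]}{\mathbb E\big[e^{-t(W-z)^2/2}\big]}.$$

The denominator is at least μe^{−t/2}. The event |W − z| ≤ 26 contributes at most 26 to the fraction.

Applying Lemma 4.2 j times gives Pr(j ≤ |W − z| ≤ j+1) ≤ 2e^{12tj}μ. The rest of the numerator is therefore at most

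$$2\mu\sum_{j\ge26}(j+1)e^{12tj-tj^2/2}\le2\mu\sum_{j\ge26}(j+1)e^{-tj}\le\mu e^{-t/2}.\qquad∎$$

### 4.2 The Algorithm

**Algorithm 4.1** PPA (**Inputs:** vectors v₁,…,v_N; degrees d_j ≥ 2; parameters t_j ≥ 1 and σ ≥ max_j √t_j·|v_j|)

1. The users supply shares of G ∈ ℝⁿ and of Y₁,…,Y_N, where Y_j is an argument for p_{d_j}.
2. The protocol evaluates
$$Z=\frac{27}{\epsilon}\Big(\sigma G+\sum_{j=1}^N t_j^{\,1-d_j/2}\,p_{d_j}(Y_j)\,v_j\Big).$$
3. It releases Q(I) + Z.

Each user supplies at most n + 2Σ_j d_j values, regardless of U.

**Theorem 4.1 (Privacy).** *PPA is robustly ε-private for the convex hull of ±v₁,…,±v_N.*

**Proof.** Fix the shifts and an index j. The shift of G only adds a constant to Z. Since σ² Id ⪰ t_j v_j v_jᵀ, the vector σG is distributed as √t_j·g v_j plus an independent Gaussian vector. Thus Z is distributed as

$$\frac{27t_j}{\epsilon}\Big(W+\frac g{\sqrt{t_j}}\Big)v_j+Z',$$

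where W is as in Lemma 4.2 with t = t_j, and Z′ is independent of (W, g). By Lemma 4.3, for every real α and Borel set B,

$$\Pr(Z\in B+\alpha v_j)\le e^{\epsilon|\alpha|}\Pr(Z\in B).\tag{3}$$

Applying (3) once for each j gives (2) for every v = Σα_j v_j with Σ|α_j| ≤ 1. ∎

### 4.3 Analyzing Accuracy

When all users are honest, the terms of Z are independent and centered. Homogeneity and the moment bound for p_d give

$$\mathbb E ZZ^{\mathsf T}\preceq\frac{729}{\epsilon^2}\Big(2\sigma^2\,\mathrm{Id}+2\sum_j t_j^2\,(4d_j/t_j)^{d_j}\,v_jv_j^{\mathsf T}\Big).\tag{4}$$

**Theorem 4.2 (Utility).** *Let N ≥ 2n, r ≥ 2 and ε > 0. For every set V of at most N vectors of length at most Δ, there is a generator of degree r that is robustly ε-private for the convex hull of ±V and has mse ≤ CΔ²τ/ε².*

**Proof.** If τ = n, use LPA_Δ. Otherwise take d as in (1), and run PPA with

$$d_j=d,\qquad t_j=t=8dL^{1/(d-1)},\qquad\sigma^2=t\Delta^2 .$$

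Then t(4d/t)^d = 4d·2^{1−d}/L ≤ 4/L. Taking the trace in (4) gives

$$\mathrm{mse}\le\frac{729}{\epsilon^2}\Big(2t\Delta^2+\frac Nn\cdot\frac{8t}{L}\,\Delta^2\Big)=\frac{7290\,t\Delta^2}{\epsilon^2}.$$

Finally, t = 8τ. ∎

For counting queries Δ² ≤ n, which gives the upper bounds in Table 1.

## 5 Lower Bound for Polynomial Noise

We now show that no generator does better, even if it need not be robust.

**Theorem 5.1.** *Let N ≥ 2n and r ≥ 2. Let V consist of N independent uniform vectors v₁,…,v_N ∈ {0,1}ⁿ. With probability at least 1 − 4e^{−N/8}, for every ε ∈ (0,1], every generator of degree r that is ε-private for V has*

$$\mathrm{mse}\ge c\,n\tau/\epsilon^2 .$$

### 5.1 Basics: Hitting Rare Events

The following tool removes the dependence on the number m of Gaussian variables. It is proved in Appendix B.

**Lemma 5.1.** *There is an absolute constant C₀ with the following property. For each t ≥ 1 there are an integer 1 ≤ k ≤ C₀t and a set 𝒯 ⊂ ℝ^k of at most 2^k points such that, for every m and every Borel set A ⊂ ℝ^m with γ(A) ≥ e^{−t},*

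$$\Pr(Mu\in A\text{ for some }u\in\mathcal T)\ge1/2 .$$

*Here M is an m × k matrix of independent standard Gaussians.*

### 5.2 Proof of the Lower Bound

Let S be the n × N matrix with columns s_j = 2v_j − (1,…,1). Its entries are independent uniform signs, and ⟨v_j, s_j⟩ = |v_j|². Call j *heavy* if |v_j|² ≥ n/2. We assume the following two events.

- At least N/4 indices are heavy. By Hoeffding's inequality, this fails with probability at most e^{−N/8}.
- The operator norm of S is at most C√N. This fails with probability at most 2e^{−N} [20, Theorem 4.4.5].

Absorbing √2 into P, write the noise as Z = P(Y), and let E|Z|² = nσ².

**Privacy forces rare events.** For t ≥ 2, put ℓ = ⌊(t−1)/ε⌋, so that ℓ ≥ t/(4ε). Define

$$B_j=\big\{z:\ |z|\le(2\sigma+\ell)\sqrt n,\ \ |\langle z,s_j\rangle|\ge\ell n/2\big\}.$$

By Markov's inequality, there is a sign ξ for which the set {z : |z| ≤ 2σ√n, ξ⟨z,s_j⟩ ≥ 0} has probability at least 3/8. If j is heavy, the translate of this set by ξℓv_j lies in B_j. Applying (2) ℓ times gives

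$$\Pr(Z\in B_j)\ge\tfrac38e^{-\epsilon\ell}\ge e^{-t}\qquad\text{for heavy }j.\tag{5}$$

**Bounded τ.** Taking t = 2 in (5), we get

$$CN\,n\sigma^2\ge\mathbb E|S^{\mathsf T}Z|^2\ge\frac N4\,e^{-2}\Big(\frac{\ell n}2\Big)^2 .$$

Hence σ² ≥ cn/ε². This proves the theorem when τ < 4096·C₀.

From now on assume τ ≥ 4096·C₀ and set t = τ/(2048·C₀) ≥ 2. Take k and 𝒯 from Lemma 5.1. Then k ≤ τ/2048 ≤ n/2048.

**There are few polynomials on 𝒯.** Let ℱ be the space of functions on 𝒯 given by polynomials of degree at most r, and let D be its dimension. We claim that

$$D\le 2kL.\tag{6}$$

If k ≤ ln L + 1, then D ≤ 2^k ≤ 2L. So suppose that k > ln L + 1.

We must then have d = r. Otherwise d = ⌈ln L⌉ + 1 and τ ≤ e(ln L + 2), which contradicts k ≤ τ/2048. Put q = r − 1. Then q ≤ ⌈ln L⌉ < k, and k ≤ rL^{1/q}/2048 ≤ qL^{1/q}/(2e). Therefore

$$D\le\binom{k+r}{r}=\frac{k+r}{r}\binom{k+q}{q}\le2k\Big(\frac{2ek}q\Big)^q\le2kL .$$

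**These polynomials cannot fit S.** A *pattern* ω consists of a set J ⊂ {1,…,N}, together with a point u_j ∈ 𝒯 and a sign ξ_j for each j ∈ J. There are at most (2^{k+1}+1)^N ≤ e^{2kN} patterns.

For φ ∈ ℱ, form the vector in ℝ^N whose j-th entry is ξ_j φ(u_j) for j ∈ J, and zero otherwise. These vectors form a subspace of dimension at most D. Let Π_ω be the orthogonal projection onto it. The family of these projections does not depend on S or P.

For a uniform sign vector s and a standard Gaussian vector g,

$$\mathbb E_s\,e^{|\Pi_\omega s|^2/4}=\mathbb E_g\mathbb E_s\,e^{\langle s,\Pi_\omega g\rangle/\sqrt2}\le\mathbb E_g\,e^{|\Pi_\omega g|^2/4}\le2^{D/2}.$$

The rows of S are independent, so (6) gives E exp(‖SΠ_ω‖²_F/4) ≤ 2^{nD/2} ≤ e^{kN}. By Markov's inequality and a union bound, except with probability e^{−N},

$$\|S\Pi_\omega\|_F^2\le16kN\qquad\text{for all patterns }\omega.\tag{7}$$

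We assume (7) as our third event. The three failure probabilities sum to at most 4e^{−N/8}.

**Putting the pieces together.** By (5), Lemma 5.1 applies to A_j = P^{−1}(B_j) for every heavy j. By averaging, some matrix M hits at least half of these sets. So there are a set J with |J| ≥ N/8 and points u_j ∈ 𝒯 such that

$$z_j:=P(Mu_j)\in B_j\qquad\text{for all }j\in J.$$

Let ξ_j be the sign of ⟨z_j, s_j⟩, and let ω be the resulting pattern. Let Γ be the n × N matrix with columns ξ_j z_j for j ∈ J, and zero elsewhere.

Each coordinate of u ↦ P(Mu) is a polynomial of degree at most r. Hence Γ = ΓΠ_ω, and (7) gives

$$\frac{|J|\ell n}2\le\langle\Gamma,S\rangle=\langle\Gamma,S\Pi_\omega\rangle\le(2\sigma+\ell)\sqrt{|J|n}\cdot4\sqrt{kN}.$$

Thus 2σ + ℓ ≥ ℓ√(n/(512k)). The square root is at least 2, so

$$\sigma^2\ge\frac{\ell^2n}{8192\,k}\ge\frac{c\,nt}{\epsilon^2}\ge\frac{c'\,n\tau}{\epsilon^2}.\qquad∎$$

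The probability in Theorem 5.1 is positive once N ≥ 12. For smaller N, the worst-case bound follows from (5) with t = 2, applied to the single profile (1,…,1).

## 6 Extensions

Theorem 4.2 uses only the number and length of the profiles. We now compare degree-r noise with the best noise for each individual query sequence. Let OPT(V, ε) be the infimum of E|Z|²/n over all random vectors Z that are ε-private for V. A trusted server could sample any of them.

**Theorem 6.1.** *Let 2 ≤ r ≤ n and 0 < ε ≤ 1.*

*(i) For every origin-symmetric convex body V ⊂ ℝⁿ, there is a robustly ε-private generator of degree r with*

$$\mathrm{mse}\le C\,\frac nr\,\ln^2(2n)\cdot\mathrm{OPT}(V,\epsilon).$$

*(ii) For some origin-symmetric convex body V ⊂ ℝⁿ, every ε-private generator of degree r has*

$$\mathrm{mse}\ge c\,\frac{n}{r\ln(en/r)}\cdot\mathrm{OPT}(V,\epsilon).$$

The proof is in Appendix C. Part (i) runs PPA with different degrees in different directions, after a linear change of coordinates. It asserts existence only, and we make no claim about the cost of finding these directions.

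Consequently, ⌊log₂ n⌋ rounds of squaring suffice to come within a polylogarithmic factor of OPT for all such V. At least log₂ n − O(log log n) rounds are necessary for this.

## 7 Related Work

**Distributed protocols.** Distributed noise generation begins with Dwork et al. [3]. The closest work is [17], which introduced the quadratic generator. Its privacy theorem collects all terms involving dishonest shares into an "extra noise". These include cross terms that depend on the honest shares, so an additional argument is needed. Lemma 4.1 with d = 2 provides one. That case also follows from Siegel's decomposition of the noncentral chi-squared law [18].

Later protocols avoid multiplication by using non-Gaussian, infinitely divisible shares [1, 10, 15]. Others run a general sampler inside a secure computation; see [6]. Our lower bound applies to neither approach.

**Linear queries.** Hardt and Talwar [9] determined the trusted-server error for random sign queries. Theorems 4.2 and 5.1 recover their rate at large degree and give the whole range between it and Laplace noise. Their packing argument also starts from group privacy, but it cannot distinguish between noise distributions of different degrees. Ghentiyala et al. [8] study a different resource, the number of random bits.

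**Gaussian techniques.** Restricting a polynomial along a random Gaussian matrix is the idea behind the dimension reduction of Ghazi, Kamath and Raghavendra [7]. They preserve correlations, whereas we need to preserve events of probability e^{−t}. The proof of Lemma 5.1 uses hypercontractivity as Klartag and Regev do for random subspaces [11]. It also uses Frieze's method of strengthening a second-moment bound by concentration [5]. The width estimate in Appendix C parallels mean-width bounds for isotropic convex bodies [2, 13].

## 8 Conclusion

For pure differential privacy from Gaussian shares, the degree of the noise determines the worst-case error on counting queries, up to absolute constants. One round of squaring gives nothing beyond Laplace noise on random queries. Degree 1 + ln(N/n) reaches the trusted-server rate, and differences of powers attain the intermediate rates while tolerating dishonest shares.

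We have not optimized the constants or implemented the algorithm. Two questions remain open: whether the number of shares can be made much smaller than N, and whether the logarithmic gap in Theorem 6.1 can be closed.

## A Power Perturbation Algorithm

We prove Lemma 4.2 for odd d ≥ 3. Write W = yw, where y ∼ N(b, 1/t) and w is an independent shifted copy of t^{−(d−1)/2} p_{d−1}. By Lemma 4.1 and the inequality s^{2/(d−1)} ≤ 1 + s, the density f of w satisfies

$$f(w')\ge e^{-t(1+|w-w'|)/2}f(w).\tag{8}$$

Changing the signs of both y and w preserves W and (8), so we may assume b ≥ 0. Put π = Pr(yw ∈ J + h). We split the event {yw ∈ J} into three parts.

**Part 1: |y| ≥ 1.** The map (y,w) ↦ (y, w + h/y) is injective, preserves area, and adds h to yw. By (8), it lowers the joint density by a factor of at most e^t. So this part has probability at most e^t π.

**Part 2: |y| < 1 and |w| ≥ 1 + b.** Use the map (y,w) ↦ (y + h/w, w) in the same way. Since |h/w| ≤ 1/(1+b) and |y − b| ≤ 1 + b, the exponent t(y−b)²/2 increases by at most 3t/2. So this part has probability at most e^{3t/2} π.

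**Part 3: |y| < 1 and |w| < 1 + b.** Let f* be the supremum of f on [−1−b, 1+b]. This part has probability at most 2(1+b) f* Pr(|y| < 1). If it is nonempty, then J + h ⊂ [−b−4, b+4].

For 2 < y < 4, the set {w : yw ∈ J + h} is then an interval of length at least 1/2, contained in {|w| ≤ b/2 + 2}. On this interval, (8) gives f ≥ f* e^{−t(2+3b/4)}. Comparing the Gaussian density at y and at y + 3 gives

$$\Pr(2<y<4)\ge e^{t(3b-15/2)}\Pr(|y|<1).$$

Therefore

$$\pi\ge\tfrac12f^*\,e^{t(9b/4-19/2)}\Pr(|y|<1).$$

Since e^{9bt/4} ≥ 1 + b, this part has probability at most 4e^{19t/2} π.

Adding the three parts gives Pr(W ∈ J) ≤ 6e^{19t/2} π ≤ e^{12t} π. ∎

## B Hitting Rare Events

We prove Lemma 5.1 using three standard Gaussian inequalities.

**Hypercontractivity** [14, Chapter 11]. If Y and Y′ are ρ-correlated standard Gaussian vectors and γ(A) = p = e^{−t}, then

$$\Pr(Y\in A,\ Y'\in A)\le p^{2/(1+|\rho|)}\le p^2e^{2t|\rho|}.\tag{9}$$

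**Concentration** [12]. For every closed set B and every η > 0,

$$\gamma(B)\cdot\gamma\{x:\operatorname{dist}(x,B)>\eta\}\le e^{-\eta^2/4}.\tag{10}$$

**Translation.** Hölder's inequality, applied to the Gaussian likelihood ratio, gives for Borel B and 0 < β < 1

$$\gamma(B+h)\le\gamma(B)^{1-\beta}e^{|h|^2/(2\beta)}.\tag{11}$$

Let 𝒯_k = {±1/√k}^k. For independent uniform u, u′ ∈ 𝒯_k, the inner product ζ = ⟨u,u′⟩ satisfies Eζ² = 1/k and E e^{s|ζ|} ≤ 2e^{s²/(2k)}. Fix β = 1/100 and κ = 10⁷. By passing to a subset, we may always assume that γ(A) = p = e^{−t} exactly.

**Base case: t < 10κ.** Take k = ⌈100t²⌉, which is O(t) in this range, and take 𝒯 = 𝒯_k. Let H = E_u 1_A(Mu), so that EH = p. By (9), the bound e^x ≤ 1 + xe^x, and Cauchy–Schwarz,

$$\mathbb EH^2\le p^2\,\mathbb Ee^{2t|\zeta|}\le p^2\Big(1+\frac{2t}{\sqrt k}\big(2e^{8t^2/k}\big)^{1/2}\Big)\le\tfrac43p^2 .$$

Hence Pr(H > 0) ≥ 3/4.

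**Halving step: t ≥ 10κ.** Take k = ⌈κt⌉. With u uniform on 𝒯_k and y standard Gaussian in ℝ^m, define

$$H(M,y)=\mathbb E_u\,1_A\big(\sqrt{1-\beta}\,Mu+\sqrt\beta\,y\big),\qquad\bar H(M)=\mathbb E_yH(M,y).$$

We claim that, except with probability 10e^{−2t/κ} over M, the set A′ = {y : H(M,y) > 0} has measure at least e^{−t/2}.

We have E H̄ = p. Apply (9) with the correlations (1−β)ζ and β + (1−β)ζ, respectively, to get

$$\mathbb E\bar H^2\le2p^2e^{2t/\kappa},\qquad\mathbb EH^2\le2p^2e^{2\beta t+2t/\kappa}.\tag{12}$$

By the Paley–Zygmund inequality, the closed set {M : H̄(M) ≥ p/2} has measure at least e^{−2t/κ}/8. Put η² = 16t/κ. By (10), except with probability 8e^{−2t/κ}, the matrix M is within Frobenius distance η of some M′ in this set.

For each u, replacing M by M′ has the same effect as translating y by a vector of length at most η/√β. So (11) and Jensen's inequality give

$$p/2\le\bar H(M')\le\bar H(M)^{1-\beta}e^{\eta^2/(2\beta^2)}=\bar H(M)^{0.99}e^{0.008t}.$$

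It follows that H̄(M) ≥ e^{−1.02t}/3.

By (12) and Markov's inequality, we also have E_y H(M,y)² ≤ e^{−1.97t}, except with probability 2e^{−2t/κ}. When both bounds hold, Cauchy–Schwarz gives

$$\gamma(A')\ge\frac{\bar H(M)^2}{\mathbb E_yH(M,y)^2}\ge\frac{e^{-0.07t}}9\ge e^{-t/2}.$$

This proves the claim.

**Recursion.** Let 𝒯′ be the set constructed for t/2, and let M₂ be an independent Gaussian matrix of the corresponding size. Define

$$\mathcal T=\big\{(\sqrt{1-\beta}\,u,\ \sqrt\beta\,u'):\ u\in\mathcal T_k,\ u'\in\mathcal T'\big\}.$$

If M₂u′ ∈ A′ for some u′ ∈ 𝒯′, then the concatenated matrix [M, M₂] maps a point of 𝒯 into A.

The set 𝒯 depends only on t. Its dimension is a geometric sum plus the dimension in the base case, and is therefore O(t). Its size is at most 2 raised to that dimension. The total failure probability is at most

$$\frac14+\sum_{i\ge0}10\,e^{-20\cdot2^i}<\frac12 .\qquad∎$$

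## C Extensions

We prove Theorem 6.1. For a symmetric convex body K, let ‖·‖_K be its norm and let h_K(x) = max_{v∈K} ⟨v,x⟩ be the dual norm. Let w(K) = E h_K(G), where G is standard Gaussian. We use two published results.

- **Pisier's inequality** [16, Chapter 2]. For any norm ‖·‖ on ℝⁿ and any bounded measurable ψ: ℝⁿ → ℝⁿ, the matrix Λ = E[ψ(G)Gᵀ] satisfies E‖ΛG‖ ≤ C ln(2n)·(E‖ψ(G)‖²)^{1/2}.
- **Talagrand's convex hull theorem** [19]. The body K lies in the closed convex hull of vectors ±x₁, ±x₂, … with |x_j| ≤ C·w(K)/√(ln(j+1)).

### C.1 Upper Bound

**Choosing coordinates.** Take a noise vector Z₀ that is ε-private for V and has E|Z₀|² ≤ Cn·OPT. After adding a small Gaussian, we may assume that it has a positive continuous density f₀. Iterating (2) gives

$$f_0(y)\le e^{\epsilon(1+\|y-z\|_V)}f_0(z).$$

Hence f₁(z) = sup_y f₀(y) e^{−ε‖y−z‖_V} lies between f₀ and e·f₀, and ln f₁ is ε-Lipschitz for ‖·‖_V.

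Let Z₁ have density proportional to f₁, and put Σ = E Z₁Z₁ᵀ. Then Σ is positive definite and tr Σ ≤ Cn·OPT. Set K = Σ^{−1/2}V.

**Bounding the width.** Let X = Σ^{−1/2}Z₁ + G, with G independent of Z₁, and let F be the density of X. The function ln F is smooth and ε-Lipschitz for ‖·‖_K. So the vector

$$s=-\nabla\ln F(X)=\mathbb E[G\mid X]$$

satisfies h_K(s) ≤ ε.

Put Λ = E[sGᵀ] = E[ssᵀ]. We have E[sXᵀ] = E[GXᵀ] = Id and E[XXᵀ] = 2·Id. Therefore

$$0\preceq\mathbb E\,(s-X/2)(s-X/2)^{\mathsf T}=\Lambda-\tfrac12\mathrm{Id}.$$

Thus ΛG is distributed as G/2 plus an independent centered Gaussian. Apply Jensen's inequality, and then Pisier's inequality with ψ(G) = E[s | G]. This gives

$$w:=w(K)\le2\,\mathbb E\,h_K(\Lambda G)\le C\epsilon\ln(2n).$$

**Constructing the generator.** Take the vectors x_j from Talagrand's theorem. On the vectors with j ≤ e^r, run PPA with

$$d_j=\max\{2,\lceil\ln j\rceil\}\le r,\qquad t_j=4e^2d_j,\qquad\sigma=Cw .$$

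The condition σ ≥ √t_j·|x_j| holds because d_j ≤ 3 ln(j+1). Moreover,

$$\sum_jt_j^2(4d_j/t_j)^{d_j}|x_j|^2\le\sigma^2\sum_jt_je^{-2d_j}\le C\sigma^2\sum_j\frac{\ln(j+1)}{j^2}\le C'\sigma^2 .$$

By (4), the second moment matrix of this noise is at most (Cw²/ε²) Id.

The vectors with j > e^r have length at most Δ = Cw/√r. For these, add an independent copy of LPA_Δ. Its second moment matrix is at most (Cnw²/(rε²)) Id.

For all shifts, the sum satisfies (3) in every direction x_j. Its density is continuous, so it is robustly ε-private for the closed convex hull of the ±x_j, and hence for K.

Multiplying by Σ^{1/2} gives a robustly ε-private generator of degree r for V. Its error satisfies

$$\mathrm{mse}\le C\,\frac nr\cdot\frac{w^2}{\epsilon^2}\cdot\frac{\operatorname{tr}\Sigma}{n}\le C\,\frac nr\,\ln^2(2n)\cdot\mathrm{OPT}.$$

### C.2 Lower Bound

Take L = 4⌈(en/r)^{r−1}⌉ and N = nL, so that N ≥ 24. In (1) we then have d = r and τ = n. Fix profiles v₁,…,v_N for which the conclusion of Theorem 5.1 holds.

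Let V be the symmetric convex hull of these profiles and the n coordinate vectors. Every generator of degree r that is ε-private for V has mse ≥ cn²/ε².

On the other hand, apply Theorem 4.2 to these N + n vectors, with no restriction on the degree. It gives

$$\mathrm{OPT}(V,\epsilon)\le\frac{Cn\ln(L+1)}{\epsilon^2}\le\frac{C'nr\ln(en/r)}{\epsilon^2}.$$

Dividing the two bounds proves part (ii). ∎
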